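\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Sp}{\mathbb S}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{\textbf{Infinitely deep and wide limits for Stable neural networks: asymptotically linear activation functions at logarithmic depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the depth of a suitably scaled Gaussian neural network (NN) is proportional to its width, the covariance of its layers follows a diffusion. For Stable NNs, whose weights have heavy tails of index $\alpha\in(0,2)$, the known limits of the NN as a random function keep the depth fixed. In this paper we find their joint large-depth and large-width limit, for asymptotically linear activation functions such as the ReLU, the leaky ReLU, the GELU and the softplus. At width $n$, the relevant depth is $t\log n$. We prove that the spectral measure of the layers converges, as a process in $t$, to a measure-valued Markov process, which we characterize by a martingale problem. This process has the jumps of Neveu's branching process and a non-linear drift determined by the activation function. The NN converges in law, locally uniformly in the input, to the corresponding mixture of Stable processes, and the limit depends on the weights only through their tail. At $t=0$ the limit is an additive model with at most $2d+1$ parameters, $d$ being the input dimension. For every $t>0$ and every non-affine activation function, its finite-dimensional distributions have full support, it is not Stable, and different outputs are dependent. For ReLU NNs with Stable weights, a depth of order $\log n$ is necessary and sufficient for a non-degenerate limit.
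\end{abstract}

\section{Introduction}

A neural network (NN) with random weights is a random function, and its law is both the starting point of training and the prior of Bayesian inference. For Gaussian weights this law is understood in two regimes. If the depth $L$ is fixed and the width $n$ grows, the NN converges to a Gaussian process (Neal, 1996; Matthews et al., 2018). If $L$ is proportional to $n$, the fluctuations of the layers add up. The norm of a ReLU layer becomes log-normal (Hanin and Nica, 2020) and, when the activation function approaches the identity at the right rate, the covariance matrix of several inputs follows a diffusion in the variable $L/n$ (Li et al., 2022).

Neal (1996) also proposed weights with infinite variance, for which only the first regime has been developed. With a sub-linear activation function and the scaling $n^{-1/\alpha}$, a NN of fixed depth converges to an $\alpha$-Stable process (Der and Lee, 2006; Favaro et al., 2023; Jung et al., 2023), and Soto (2024) proved convergence in fractional Sobolev spaces. Bordino et al.\ (2023) treated asymptotically linear and super-linear activation functions, for one input and with the widths sent to infinity one at a time. They showed that linear growth changes the scaling to $(n\log n)^{-1/\alpha}$; see also Jung et al.\ (2023) for the ReLU. For a shallow ReLU NN with several inputs, Favaro et al.\ (2024) computed the spectral measure of the limit. Up to a constant, and adding a bias of scale $\sigma_0$ in the first layer, it describes the function
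\begin{equation}\label{additive}
x\mapsto \sum_{i=1}^d\big(S_i\,x_i^++S_i'\,x_i^-\big)+\sigma_0S_0,\qquad x\in\R^d,
\end{equation}
whose $2d+1$ coefficients are independent Stable random variables (RVs).

Neal's reason for using heavy tails was that single hidden units should stay visible in the limit, as features which several outputs can share. The limit \eqref{additive} does not deliver this. It is finite-dimensional, it has no interaction between the coordinates of $x$, and different outputs are independent. Dependent outputs have been obtained at fixed depth by making the weights themselves dependent (Lee et al., 2023; Lor\'ia and Bhadra, 2024). For independent weights, the question is whether depth produces a richer limit, how much depth is needed, and what replaces the covariance diffusion.

\subsection{Our contributions}

We answer this question under two assumptions. Fix $\alpha\in(0,2)$ and put $C_\alpha=\frac2\pi\Gamma(\alpha)\sin(\pi\alpha/2)$.
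\begin{itemize}
\item[(W)] The weights and biases are iid copies of a symmetric RV $w$ with $\P(|w|>u)=C_\alpha u^{-\alpha}(1+\mathcal O(u^{-\eta}))$ as $u\to\infty$, for some $\eta>0$.
\item[(A)] The activation function $\tau$ is Lipschitz, and $|\tau(z)-\tau_\infty(z)|\le C(1+|z|^\beta)$, where $\tau_\infty(z)=z^+-az^-$, $a\in[0,1]$ and $\beta\in(0,1)$.
\end{itemize}
Assumption (W) holds for the standard symmetric Stable law and, after rescaling, for Student and symmetric Pareto laws. Assumption (A) is a quantitative version of the asymptotically linear class of Bordino et al.\ (2023). It covers the ReLU, GELU, SiLU, ELU and softplus ($a=0$), the leaky ReLU ($0<a<1$) and the identity ($a=1$). Set
\begin{equation}\label{scaling}
c=\tfrac12C_\alpha(1+a^\alpha),\qquad \lambda=\lambda_n=\log(cn\log n),\qquad \nu=\nu_n=cn\lambda_n,
\end{equation}
so that $\lambda\sim\log n$ and $\log\nu-\lambda\to0$. For $\sigma_0,\sigma_b\ge0$ and $j,l\geq1$, define
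\begin{equation}\label{NN}
g_j^{(1)}(x)=\sum_{i=1}^dw^{(0)}_{j,i}x_i+\sigma_0b^{(0)}_j,\qquad
g_j^{(l+1)}(x)=\nu^{-1/\alpha}\sum_{i=1}^nw^{(l)}_{j,i}\tau(g_i^{(l)}(x))+\sigma_b\lambda^{-1/\alpha}b^{(l)}_j .
\end{equation}
The outputs of the NN of depth $L$ are the functions $g_j^{(L+1)}$, $j\geq1$. Our results are the following.

\begin{itemize}
\item[i)] For any finite set of inputs, the spectral measure of layer $\lfloor t\lambda\rfloor$ converges to a Markov process $(\mu_t)_{t\geq0}$, the unique solution of an explicit martingale problem (Theorems \ref{thm:unique} and \ref{thm:main}). It jumps from $\mu$ to $\mu+z\delta_s$ at rate $z^{-2}dz\,\mu(ds)$. Its drift is the finite part of the divergent $\alpha$-th moments of $\tau(g)$, where $g$ is Stable with spectral measure $\mu$. The activation function does not have to vary with $n$.
\item[ii)] If $L/\log n\to t>0$, the outputs converge in law in $C(\R^d)$ (Theorem \ref{thm:functional}). At finitely many inputs, and given $\mu_t$, their limits are iid Stable vectors with spectral measure $\mu_t$.
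\item[iii)] If $\tau$ is not affine and $\sigma_0>0$, then $\mu_t$ has full support for all $t>0$, although $\mu_0$ has at most $2d+1$ atoms. The limiting outputs are dependent and not Stable (Theorem \ref{thm:support}).
\item[iv)] For the ReLU with Stable weights and $\sigma_b=0$, no other order of depth gives a non-degenerate limit, whatever the scale of the weights (Corollary \ref{cor:iff}).
\end{itemize}

The closest earlier work at large depth follows one vector through linear maps. Cohen and Newman (1984) observed that the logarithm of its $\ell^\alpha$ norm is a random walk when the matrices are Stable. Comets et al.\ (2019) studied this walk for large positive Stable matrices, and found the $\log\log n$ term of its drift, a variance of order $1/\log n$ and a L\'evy limit. Xie et al.\ (2025) used the walk to locate the critical gain of heavy-tailed NNs. The time scale $\log n$ and the jump rate $z^{-2}dz$ also occur in population models with a Bolthausen--Sznitman genealogy (Schweinsberg, 2003; Brunet et al., 2007), and the jumps are those of Neveu's branching process (Bertoin and Le Gall, 2000; Fleischmann and Sturm, 2004).

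With several inputs there is no scalar reduction. The drift of $\mu_t$ is non-linear and singular, so the branching property is lost. We prove uniqueness by a truncation at level $R$ whose error is a power of $1/R$ and whose Lipschitz constant is only of order $\log R$. Balancing two such estimates is an idea that goes back to Yudovich (1963). The transport cost in which they hold is of the conic type used by Liero et al.\ (2018).

\subsection{Organization of the paper}

Section \ref{sec:main} treats one layer, the limiting process, convergence at $k$ inputs, convergence as random functions and the properties of the limit, and it ends with examples. Section \ref{sec:disc} discusses what remains open. The appendix states the general results that we quote.

\section{Main results}\label{sec:main}

Assumptions (W) and (A) are in force throughout, and $n$ is large. We write $S_\alpha(1)$ for the law with characteristic function $e^{-|v|^\alpha}$; see Samorodnitsky and Taqqu (1994). By (W), $1-\E e^{ivw}\sim|v|^\alpha$ as $v\to0$, and $\P(|w|>u)\le Cu^{-\alpha}$ for all $u>0$.

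A hidden unit is a function of the input. We regard it as an element of a space $\X=L^p$ over a finite measure, with $2\le p<\infty$ and norm $|\cdot|$. The case of $k$ inputs is the Euclidean space $\X=\R^k$; other choices are needed only in Section \ref{sec:functional}. The maps $\tau$, $\tau_\infty$ and $h\mapsto h^\pm$ act pointwise. The truncation $T_Rh=h\min(1,R/|h|)$ is $2$-Lipschitz.

For a function $G$ on $\X$, let $\|G\|$ be the sum of its supremum norm and its H\"older seminorm of order $\alpha/2$. We call $F$ \emph{homogeneous} if $F(rh)=r^\alpha F(h)$ for $r>0$. We then write $\|F\|_\circ$ for the same norm on the unit ball, and put
\[
\bar F(h)=\frac{F(\tau_\infty(h))+F(\tau_\infty(-h))}{1+a^\alpha}.
\]
Let $\Lambda(dr)=\alpha r^{-1-\alpha}dr$ on $(0,\infty)$; its image under $z=r^\alpha$ is $z^{-2}dz$.

Constants $C$ may depend on the model, the inputs and $\X$, and constants $C_M$ may also depend on $M$. Constants $K$ and exponents $\delta>0$ depend only on $\alpha$, $\eta$ and $\tau$, and not on $\X$. All of them may change from line to line.

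\begin{definition}[Layer]
A layer is a finite family $H=(h_j)$ in $\X$. We write $F(H)=\sum_jF(h_j)$, $m_H=\sum_j|h_j|^\alpha$, $\bar m_H=1+m_H$ and $g_H=\sum_jw_jh_j$, where the $w_j$ are iid copies of $w$.
\end{definition}

The layers of the NN \eqref{NN} are
\[
H_0=(x_1,\dots,x_d,\sigma_0\mathbf 1),\qquad H_l=\big(\nu^{-1/\alpha}\tau(g_1^{(l)}),\dots,\nu^{-1/\alpha}\tau(g_n^{(l)}),\sigma_b\lambda^{-1/\alpha}\mathbf 1\big),
\]
where $x_i$ denotes the $i$-th coordinate function. Given $\mathcal H_l=\sigma(H_0,\dots,H_l)$, the $g_j^{(l+1)}$ are iid copies of $g_{H_l}$.

\subsection{One layer: tail behaviour to second order}

An error of order $1/\log n$ per layer is visible after $\log n$ layers, so first-order tail asymptotics are not sufficient. We need the principle of one large jump with a polynomial remainder, uniformly over layers. In this subsection we drop the index $H$ from $m$, $\bar m$ and $g$.

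\begin{lemma}[Tail behaviour of $g_H$]\label{lem:tail}
For every layer $H$:
\begin{itemize}
\item[i)] $\P(|g|^\alpha>v)\le Cm/v$ for all $v>0$;
\item[ii)] if $m\le1$ and $G$ vanishes on $\{|y|\le r_0\}$, $r_0>0$, then, with $C$ depending on $r_0$,
\[
\Big|\E G(g)-\frac{C_\alpha}2\sum_j\int[G(rh_j)+G(-rh_j)]\Lambda(dr)\Big|\le C\|G\|m^{1+\delta};
\]
\item[iii)] $\E[|g|^\alpha\wedge R^\alpha]\le R^{-\alpha}+m(C+K\log R)$ for all $R\geq1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $X_j=w_jh_j$. The space $\X$ has type $2$, that is, $\E|\sum Y_j|^2\le C\sum\E|Y_j|^2$ for independent symmetric $Y_j$. Hence, for all $u>0$,
\begin{equation}\label{trunc}
\sum_j\P(|X_j|>u)\le Cmu^{-\alpha},\qquad \E\Big|\sum_jX_j1_{\{|X_j|\le u\}}\Big|^2\le Cmu^{2-\alpha}.
\end{equation}
Taking $u=v^{1/\alpha}$ and using Chebyshev's inequality gives i).

For ii), assume $\|G\|\le1$ and $r_0\le1$. Let $u=r_0m^{1/(4\alpha)}$ and $A_j=\{|X_j|>u\}$, and let $N$ be the number of the $A_j$ that occur. By \eqref{trunc},
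\[
\Big|\E G(g)-\sum_j\E[G(g);A_j]\Big|\le\P(|g|>r_0,N=0)+\E[N(N-1)]\le Cmu^{2-\alpha}+Cm^{3/2}.
\]
The RV $g-X_j$ is independent of $A_j$, and $\E|g-X_j|^{\alpha/2}\le Cm^{1/2}$ by i). Also, $G(X_j)=0$ outside $A_j$. Therefore
\[
\sum_j\big|\E[G(g);A_j]-\E G(X_j)\big|\le Cm^{1/2}\sum_j\P(A_j)\le Cm^{5/4}.
\]
It remains to consider one term $h=h_j\neq0$. Let $s=h/|h|$ and $G_s(r)=[G(rs)+G(-rs)]/2$. By (W), the measures $|h|^{-\alpha}\P(|w||h|\in dr)$ and $C_\alpha\Lambda(dr)$ differ by at most $C|h|^\eta$ on each interval $(r,r']$ with $r\geq r_0$. Approximate $G_s$ on $(r_0,1/\varepsilon]$ by a function with $\mathcal O(\varepsilon^{-2})$ steps of length at most $\varepsilon$, and by zero beyond $1/\varepsilon$. The two integrals of $G_s$ then differ by at most $C(\varepsilon^{\alpha/2}+\varepsilon^{-2}|h|^\eta)$. For $\varepsilon=|h|^{\eta/3}$ this is at most $Cm^{\eta/6}$. Multiplying by $|h|^\alpha$ and summing over $j$ proves ii).

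For iii), apply ii) to the layer $v^{-1/\alpha}H$ and to $G(y)=1\wedge(2|y|-1)^+$. This gives $\P(|g|^\alpha>v)\le4C_\alpha m/v+C(m/v)^{1+\delta}$ for $v\geq m$. Integrate over $m\vee R^{-\alpha}\le v\le R^\alpha$, and bound the probability by $1$ for smaller $v$.
\end{proof}

We now apply the activation function. Define the even homogeneous function
\[
\I G(h)=\frac1{1+a^\alpha}\int\big[G(r\tau_\infty(h))+G(r\tau_\infty(-h))\big]\Lambda(dr).
\]

\begin{lemma}[Tail behaviour of $\tau(g_H)$]\label{lem:act}
We have $\P(|\tau(g)|^\alpha>v)\le C\bar m/v$ for all $v>0$. If $G$ vanishes on $\{|y|\le r_0\}$ and $R^\alpha\geq\bar m$, then, with $C$ depending on $r_0$,
\[
\big|c^{-1}R^\alpha\E G(\tau(g)/R)-\I G(H)\big|\le C\|G\|\bar m(\bar m/R^\alpha)^\delta .
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:tail} i) and $|\tau(y)|\le C(1+|y|)$. With $\tau_\infty$ in place of $\tau$, the second is Lemma \ref{lem:tail} ii) for the layer $H/R$ and the function $G\circ\tau_\infty$. To pass to $\tau$ we may assume that $R$ exceeds a constant depending on $r_0$, since the bound is trivial otherwise. Then $G(\tau(g)/R)-G(\tau_\infty(g)/R)$ vanishes unless $|g|>R/C$. On this event it is at most $C\|G\|(|g|^\beta/R)^{\alpha/2}$ in absolute value, by (A) and Jensen's inequality. By Lemma \ref{lem:tail} i), its expectation is at most $C\|G\|mR^{-\alpha}R^{-\alpha(1-\beta)/2}$.
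\end{proof}

The next theorem separates the logarithmic divergence of the $\alpha$-th moments of $\tau(g)$ from their finite part. The first accounts for the scaling \eqref{scaling}, and the second will be the drift.

\begin{theorem}[Truncated moments of $\tau(g_H)$]\label{thm:second}
Let $F$ be homogeneous with $\|F\|_\circ<\infty$, and put $\Phi_H(R,F)=c^{-1}\E F(T_R\tau(g_H))$. There is a number $b(H,F)$ such that, for $R^\alpha\geq\bar m$,
\begin{align}
|\Phi_H(R,F)-\alpha\bar F(H)\log R-b(H,F)|&\le C\|F\|_\circ\,\bar m(\bar m/R^\alpha)^\delta,\label{second}\\
|b(H,F)+\bar F(H)\log\bar m|&\le C\|F\|_\circ\,\bar m.\label{bsize}
\end{align}
In particular, if $m\le M$, the left-hand side of \eqref{second} is at most $C_M\|F\|_\circ R^{-\delta}$ for all $R\geq1$.
\end{theorem}

\begin{proof}
For $1\le u\le2$, the function $G=F\circ T_u-F\circ T_1$ vanishes on the unit ball and has $\|G\|\le C\|F\|_\circ$. Since $\int_0^\infty(z\wedge u^\alpha-z\wedge1)z^{-2}dz=\alpha\log u$, we have $\I G=\alpha\bar F\log u$. By Lemma \ref{lem:act},
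\[
|\Phi_H(uR,F)-\Phi_H(R,F)-\alpha\bar F(H)\log u|\le C\|F\|_\circ\bar m(\bar m/R^\alpha)^\delta .
\]
Summing over dyadic values of $R$ shows that $\Phi_H(R,F)-\alpha\bar F(H)\log R$ converges, with the rate \eqref{second}. Taking $R^\alpha=\bar m$ and using $|\Phi_H(R,F)|\le C\|F\|_\circ R^\alpha$ gives \eqref{bsize}.
\end{proof}

\subsection{The spectral process: definition and uniqueness}

Let $\X=\R^k$. Put $\C=[0,\infty)^k$ if $a<1$, and $\C=\R^k$ if $a=1$. Let $\Sp$ be the set of unit vectors in $\C$, with $s$ and $-s$ identified if $a=1$. Let $\M$ be the space of finite measures on $\Sp$ with the weak topology. We write $\mu(f)=\int f\,d\mu$ and $|\mu|=\mu(\Sp)$. The sets $\{|\mu|\le M\}$ are compact. For $\mu\in\M$, let $g_\mu$ have the Stable law $\mathrm{St}(\mu)$ given by
\[
\E e^{i\langle v,g_\mu\rangle}=\exp\Big(-\int|\langle v,s\rangle|^\alpha\mu(ds)\Big).
\]
To $h\in\R^k$ we attach the measure
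\[
\zeta_h=|h|^\alpha\delta_{h/|h|}\quad\text{if }h\in\C,\qquad \zeta_h=\zeta_{h^+}+\zeta_{h^-}\quad\text{if }h\notin\C,
\]
with $\zeta_0=0$. The \emph{spectral measure of a layer} is $\mu_H=\sum_j\zeta_{h_j}$, and $m_H\le|\mu_H|\le2m_H$.

The letter $f$ denotes a real Lipschitz function on $\Sp$, and $\|f\|_{\rm L}$ is the sum of its supremum norm and its Lipschitz constant. The function $\hat f(h)=\zeta_h(f)$ is even and homogeneous, with $\|\hat f\|_\circ\le C\|f\|_{\rm L}$. The definition of $\zeta_h$ ensures that
\begin{equation}\label{harmonic}
\bar F=F\qquad\text{for }F=\hat f.
\end{equation}
Indeed, if $a<1$ then $\hat f(\tau_\infty(\pm h))=\hat f(h^\pm)+a^\alpha\hat f(h^\mp)$, and if $a=1$ the identity is trivial. Define
\begin{equation}\label{drift}
B_R(\mu)=c^{-1}\E\,\zeta_{T_R\tau(g_\mu)}+\sigma_b^\alpha\zeta_{\mathbf 1}\in\M,\qquad
B(\mu,f)=\lim_{R\to\infty}\big\{B_R(\mu)(f)-\alpha\mu(f)\log R\big\}.
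\end{equation}
If $\mu$ has finite support, then $g_\mu$ is distributed as $g_H$ for $S_\alpha(1)$ weights and a layer $H$ in $\C$ with $\mu_H=\mu$. Thus Theorem \ref{thm:second} applies to it. Such measures are dense, and $B_R(\mu)(f)$ is continuous in $\mu$. Hence the limit in \eqref{drift} exists for all $\mu$, it is continuous in $\mu$ and linear in $f$, and
\begin{align}
|B_R(\mu)(f)-\alpha\mu(f)\log R-B(\mu,f)|&\le C_M\|f\|_{\rm L}R^{-\delta}\qquad(|\mu|\le M,\ R\geq1),\label{Brate}\\
|B(\mu,f)+\mu(f)\log(1+|\mu|)|&\le C\|f\|_{\rm L}(1+|\mu|).\label{Bsize}
\end{align}

\begin{definition}[Spectral process]
Let
\[
\Psi(\mu,f)=iB(\mu,f)+\int_\Sp\int_0^\infty\big(e^{izf(s)}-1-i(z\wedge1)f(s)\big)\frac{dz}{z^2}\,\mu(ds).
\]
A spectral process is a c\`adl\`ag process $(\mu_t)_{t\geq0}$ in $\M$, adapted to a filtration $(\mathcal F_t)$, such that
$e^{i\mu_t(f)}-\int_0^te^{i\mu_u(f)}\Psi(\mu_u,f)du$
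is a local martingale for every Lipschitz $f$. We write $t_M=\inf\{t:|\mu_t|>M\}$.
\end{definition}

Apply Theorem \ref{thm:quoted} i) to the vectors $(\mu_t(f_1),\dots,\mu_t(f_j))$, where $f_1=1$ and $(f_j)$ is dense in $C(\Sp)$. It shows that every jump of a spectral process has the form $r^\alpha\delta_s$, and that the point measure $J(du,dr,ds)$ of the jumps has compensator $du\,\Lambda(dr)\mu_{u-}(ds)$. In particular there are no fixed times of discontinuity. With $\tilde J$ the compensated measure,
\begin{equation}\label{SDE}
\mu_t(f)=\mu_0(f)+\int_0^tB(\mu_u,f)du+\int_0^t\!\!\int(r\wedge1)^\alpha f(s)\,d\tilde J+\int_0^t\!\!\int(r^\alpha-1)^+f(s)\,dJ .
\end{equation}

To compare two spectral measures, call a finite measure $\pi$ on $\C\times\C$ a \emph{coupling} of $\mu$ and $\mu'$ if $\int\zeta_h\,\pi(dh,dh')=\mu$ and $\int\zeta_{h'}\pi(dh,dh')=\mu'$. Put
\[
D(\mu,\mu')=\inf_\pi\int|h-h'|^\alpha\pi(dh,dh')\le|\mu|+|\mu'|.
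\]
Dividing a pair $(h,h')$ by $r>0$ and multiplying its mass by $r^\alpha$ changes neither the marginals nor the cost. We may thus take $\pi$ on the compact set $\{|h|^\alpha+|h'|^\alpha=1\}$, where its mass is $|\mu|+|\mu'|$. So optimal couplings exist and can be chosen measurably, by Theorem \ref{thm:quoted} iv). Mixing them shows that $D$ is subadditive under sums and integrals with non-negative weights. A different rescaling, with a Borel choice of signs if $a=1$, puts any coupling in the form
\begin{equation}\label{normal}
\pi=\mu(ds)\kappa(s,dh')+\delta_0\otimes\omega,
\end{equation}
where $\kappa$ is a probability kernel from $\Sp$ to $\C$ and $\omega\in\M$.

\begin{lemma}[Properties of $D$]\label{lem:D}\
\begin{itemize}
\item[i)] $D(\mu',\mu'')\le2D(\mu,\mu')+2D(\mu,\mu'')$.
\item[ii)] Let $\mu,\mu'$ be random, with $|\mu|\le M$ on an event $A$. If $\E[|\mu(f)-\mu'(f)|;A]\le\vartheta\|f\|_{\rm L}$ for every $f$, then $\E[D(\mu,\mu');A]\le M\varepsilon^\alpha+C\vartheta\varepsilon^{-k-1}$ for every $\varepsilon\in(0,1]$.
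\item[iii)] Let $R\geq2$, $U=T_R-T_{1/R}$, and let $\pi$ be an optimal coupling of $\mu$ and $\mu'$. Then
\[
D(B_R(\mu),B_R(\mu'))+\iint|U(rh)-U(rh')|^\alpha\Lambda(dr)\,d\pi\le C\,D(\mu,\mu')\log R+C(1+|\mu|)R^{-\alpha}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For i), write both optimal couplings in the form \eqref{normal}. Use the coupling $\int\kappa'(s,\cdot)\otimes\kappa''(s,\cdot)\mu(ds)+\omega'\otimes\delta_0+\delta_0\otimes\omega''$ and the inequality $|y+y'|^\alpha\le2|y|^\alpha+2|y'|^\alpha$.

For ii), take a partition of unity $(f_j)$ on $\Sp$ with at most $C\varepsilon^{-k}$ elements, supports of diameter at most $\varepsilon$, and $\|f_j\|_{\rm L}\le C/\varepsilon$. Match as much mass as possible between $f_j\mu$ and $f_j\mu'$, and pair the remainder with $0$. This gives $D(\mu,\mu')\le\varepsilon^\alpha|\mu|+\sum_j|\mu(f_j)-\mu'(f_j)|$.

For iii), let $(g,g')$ have characteristic function $\exp(-\int|\langle v,h\rangle+\langle v',h'\rangle|^\alpha d\pi)$. Its marginals are $\mathrm{St}(\mu)$ and $\mathrm{St}(\mu')$. Put $y=T_R\tau(g)$ and $y'=T_R\tau(g')$. Couple $B_R(\mu)$ and $B_R(\mu')$ through the laws of $(y^+,y'^+)$ and $(y^-,y'^-)$ if $a<1$, or the law of $(y,y')$ if $a=1$, and pair the bias term with itself. The cost is at most $C\E[|g-g'|^\alpha\wedge R^\alpha]$. Approximating $\pi$ by finitely supported measures, we see that Lemma \ref{lem:tail} iii) applies to $g-g'$ with $m=D(\mu,\mu')$. This bounds the first term.

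For the second term let $q=|h|\vee|h'|$. The integrand vanishes for $r\le1/(Rq)$. It is at most $Cr^\alpha|h-h'|^\alpha$ for $r\le R^2/q$, and at most $(2R)^\alpha$ beyond. The inner integral is thus at most $C|h-h'|^\alpha\log R+Cq^\alpha R^{-\alpha}$, and $q^\alpha\le2|h|^\alpha+2|h-h'|^\alpha$.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:unique}
A spectral process is Markov, and its law is determined by the law of $\mu_0$.
\end{theorem}

\begin{proof}
We show that every spectral process is the limit of one and the same Euler scheme. Fix $M$ and an integer $R\geq2$ with $R^\alpha\geq M$. For $t\in(0,1]$, let $\underline t$ be the largest multiple of $1/R$ strictly smaller than $t$.

\emph{Step 1: truncation.} Put $\phi(r)=r\wedge R-r\wedge R^{-1}$, so that $U(rs)=\phi(r)s$ for $s\in\Sp$. Put also
\[
\chi(r)=(r\wedge R)^\alpha-\phi(r)^\alpha,\qquad\gamma=\int\phi^\alpha d\Lambda\le C\log R.
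\]
We have $\chi(r)\le r^\alpha$ for $r\le2/R$, and $\chi(r)\le C(r\wedge R)^{\alpha-1}/R$ for $r>2/R$. Since $\alpha<2$,
\[
\int\chi^2d\Lambda\le CR^{-\alpha},\qquad\text{while}\qquad\int[(r\wedge1)^\alpha-\chi(r)]\Lambda(dr)=\gamma-\alpha\log R .
\]
Before $t_M$ no jump has $r>R$. So \eqref{SDE} and \eqref{Brate} give, for $t<t_M$,
\begin{equation}\label{SDE2}
\mu_t(f)=\mu_0(f)+\int_0^t\big[B_R(\mu_u)(f)-\gamma\mu_u(f)+\varepsilon_u\big]du+\int_0^t\!\!\int\phi(r)^\alpha f(s)\,dJ+\int_0^t\!\!\int\chi(r)f(s)\,d\tilde J,
\end{equation}
where $|\varepsilon_u|\le C_M\|f\|_{\rm L}R^{-\delta}$. Define the non-negative measure
\begin{equation}\label{mubar}
\bar\mu_t=e^{-\gamma t}\mu_0+\int_0^te^{-\gamma(t-u)}B_R(\mu_u)du+\int_0^t\!\!\int e^{-\gamma(t-u)}\zeta_{U(rs)}\,dJ .
\end{equation}
By variation of constants, $\mu_t(f)-\bar\mu_t(f)$ is the integral of $e^{-\gamma(t-u)}$ against $\varepsilon_udu$ and against the last term of \eqref{SDE2}. The latter integral, stopped at $t_M$, has second moment at most $C_M\|f\|_{\rm L}^2R^{-\alpha}$. Moreover, the terms of \eqref{SDE2} containing $B_R$, $\gamma$ and $\phi$ vary over $(\underline t,t]$ by at most $C_M\|f\|_{\rm L}R^{-1}\log R$ in expectation, before $t_M$. Hence
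\[
\E[|\mu_t(f)-\bar\mu_{\underline t}(f)|;t<t_M]\le C_M\|f\|_{\rm L}R^{-\delta}.
\]
By Lemma \ref{lem:D} ii), there is $\delta'\in(0,\alpha]$, depending on $k$ but not on $M$, such that
\begin{equation}\label{consistency}
\E[D(\mu_t,\bar\mu_{\underline t});t<t_M]\le C_MR^{-\delta'}.
\end{equation}

\emph{Step 2: the scheme.} Define, one grid interval after the other,
\begin{equation}\label{euler}
\xi_t=e^{-\gamma t}\mu_0+\int_0^te^{-\gamma(t-u)}B_R(\xi_{\underline u})du+\int_0^t\!\!\int e^{-\gamma(t-u)}\zeta_{U(rs)}\,dJ',
\end{equation}
where on each interval, given the past, $J'$ is Poisson with intensity $du\,\Lambda(dr)\xi_{\underline u}(ds)$. The conditional law of $\xi_{\underline t}$ given $\mathcal F_0$ is $P_t^R(\mu_0,\cdot)$, for a kernel $P^R_t$ that does not depend on the spectral process under consideration.

We realize $J'$ on an extension of the probability space. Let $\pi_u$ be a predictable optimal coupling of $\mu_{u-}$ and $\xi_{\underline u}$, written as in \eqref{normal} with $\kappa_u$ and $\omega_u$. At each atom $(u,r,s)$ of $J$, use an independent uniform RV to draw $h'$ from $\kappa_u(s,\cdot)$, and record the pair $(rs,rh')$. Using an independent Poisson measure, record also pairs $(0,rs)$ at rate $\Lambda(dr)\omega_u(ds)$.

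The recorded pairs $(y,y')$ have as compensator $du$ times the image of $\Lambda\otimes\pi_u$ under $(r,h,h')\mapsto(rh,rh')$. Let $J'$ consist of the non-zero $y'$, in polar coordinates. By the scaling property of $\Lambda$, its compensator is $du\,\Lambda(dr)\xi_{\underline u}(ds)$. By Theorem \ref{thm:quoted} ii), it has the required law.

\emph{Step 3: comparison.} Let $\Delta(t)=\E[D(\mu_t,\xi_{\underline t});t<t_M]$. This function is bounded on $(0,1]$, because $|B_R(\cdot)|\le CR^\alpha$ and $\gamma<\infty$. Compare \eqref{mubar} and \eqref{euler} term by term. Subadditivity and Lemma \ref{lem:D} iii) give
\begin{align*}
\E[D(\bar\mu_{\underline t},\xi_{\underline t});t<t_M]&\le\E\int_0^{t\wedge t_M}D(B_R(\mu_u),B_R(\xi_{\underline u}))du+\E\sum_{u\le t\wedge t_M}|U(y_u)-U(y'_u)|^\alpha\\
&\le C\log R\int_0^t\Delta(u)du+C_MR^{-\alpha},
\end{align*}
the sum being over the recorded pairs. With \eqref{consistency} and Lemma \ref{lem:D} i), we get
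\[
\Delta(t)\le C_MR^{-\delta'}+C\log R\int_0^t\Delta(u)du,\qquad\text{hence}\qquad\Delta(t)\le C_MR^{Ct-\delta'}
\]
by Gronwall's lemma. Here $C$ does not depend on $M$. Let $t_*=1\wedge\delta'/(2C)$. Since $t_M\to\infty$ as $M\to\infty$, we conclude that $D(\mu_t,\xi_{\underline t})\to0$ in probability as $R\to\infty$, for all $t\le t_*$.

\emph{Step 4: conclusion.} For each $f$ and $\varepsilon>0$ we have $|\hat f(h)-\hat f(h')|\le\varepsilon|h|^\alpha+C_{\varepsilon,f}|h-h'|^\alpha$. So $\mu_t(f)-\xi_{\underline t}(f)\to0$ in probability. The same argument applies to the spectral process $(\mu_{u+t})_{t\geq0}$. Thus, for bounded continuous $\varphi$ on $\M$,
\[
\E[\varphi(\mu_{u+t})\mid\mathcal F_u]=\lim_{R\to\infty}P_t^R\varphi(\mu_u)\quad\text{in }L^1,\qquad u\geq0,\ 0<t\le t_*.
\]
By induction over times at distance at most $t_*$, this determines all finite-dimensional distributions and gives the Markov property.
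\end{proof}

\subsection{Deep Stable NNs: large-depth and large-width asymptotics for $k$ inputs}

We return to the NN. Let $l_M=\min\{l:m_{H_l}>M\}$ and, when $\X=\R^k$, let $\mu^n_l=\mu_{H_l}$. By \eqref{scaling}, for homogeneous $F$,
\begin{equation}\label{mean}
\E\Big[\nu^{-1}\sum_{j=1}^nF(T_R\tau(g_j^{(l+1)}))\,\Big|\,\mathcal H_l\Big]=\lambda^{-1}\Phi_{H_l}(R,F).
\end{equation}
The law of $g_H$ is close to $\mathrm{St}(\mu_H)$ if no unit is large and the units are close to $\C\cup-\C$. To measure this, put $V(h)=(|h^+||h^-|)^{\alpha/2}$ and $\rho=2a^{\alpha/2}/(1+a^\alpha)$ if $a<1$, and $V=0$ and $\rho=0$ if $a=1$. Put also
\[
\iota(H)=V(H)+\max_j|h_j|^\alpha,\qquad N(h)=|h^+|^\alpha+|h^-|^\alpha .
\]
Then $\bar V=\rho V$ with $\rho<1$, $\bar N=N$, and $m_H\le N(H)\le2m_H$.

\begin{lemma}[Bounds on the layers]\label{lem:apriori}
For any of the spaces $\X$:
\begin{itemize}
\item[i)] for $0<q<1$, the sequence $(1+C_q/\lambda)^{-l}(1+N(H_l))^q$ is a supermartingale; in particular $\P(l_M\le t\lambda)\le Ce^{Ct}M^{-1/2}$;
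\item[ii)] $\P(\iota(H_l)>\varepsilon,\ l<l_M)\le C_M(\rho^l+\lambda^{-1})/\varepsilon$ for $l\geq1$ and $\varepsilon>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For i), condition on $H_l=H$ and take $R^\alpha=\nu\bar m_H$. With $y_j=\tau(g_j^{(l+1)})$, we have $N(H_{l+1})\le X+\sum_jY_j$, where
\[
X=\nu^{-1}\sum_{j=1}^nN(T_Ry_j)+C/\lambda,\qquad Y_j=2\nu^{-1}|y_j|^\alpha1_{\{|y_j|>R\}} .
\]
By \eqref{mean}, \eqref{second} and \eqref{bsize},
\[
\E X\le\lambda^{-1}(N(H)\log\nu+C\bar m_H)\le N(H)+C\bar m_H/\lambda .
\]
The tail bound of Lemma \ref{lem:act} gives $\sum_j\E Y_j^q\le C_q\bar m_H^q/\lambda$. Now use $(1+X+\sum Y_j)^q\le(1+X)^q+\sum Y_j^q$, Jensen's inequality and $\bar m_H\le1+N(H)$. The bound on $l_M$ is the maximal inequality with $q=1/2$.

For ii), note that on $\{l+1<l_M\}$ all $y_j$ satisfy $|y_j|^\alpha\le M\nu$. Apply \eqref{mean} and Theorem \ref{thm:second} with $F=V$ and $R^\alpha=M\nu$. This gives
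\[
\E[V(H_{l+1});l+1<l_M]\le\rho\,\E[V(H_l);l<l_M]+C_M/\lambda ,
\]
and so $\E[V(H_l);l<l_M]\le C_M(\rho^l+\lambda^{-1})$. Finally, on $\{l<l_M\}$, Lemma \ref{lem:act} and a union bound show that some unit $h$ of $H_{l+1}$ has $|h|^\alpha>\varepsilon/2$ with conditional probability at most $C_M/(\lambda\varepsilon)$.
\end{proof}

For a layer $H$ in $\R^k$, define $\Psi^n(H,f)$ by
\[
\E\big[e^{i\mu^n_{l+1}(f)}\mid H_l=H\big]=e^{i\mu_H(f)}\big(1+\lambda^{-1}\Psi^n(H,f)\big).
\]

\begin{lemma}[One step of the NN]\label{lem:step}
Fix $f$ and $M$. Then $\Psi^n(H,f)$ is bounded, uniformly in large $n$ and in $m_H\le M$. If $m_H\le M$, $\iota(H)\to0$, $\mu_H\to\mu$ and $n\to\infty$, then $g_H\overset{d}{\to}g_\mu$ and $\Psi^n(H,f)\to\Psi(\mu,f)$.
\end{lemma}

\begin{proof}
Let $y=\nu^{-1/\alpha}\tau(g_H)$ and $G(h)=e^{i\hat f(h)}-1-i\hat f(T_1h)$. All error terms below are uniform in $m_H\le M$. By Theorem \ref{thm:second}, \eqref{harmonic} and $\log\nu-\lambda\to0$,
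\[
n\E\hat f(T_1y)=\lambda^{-1}\Phi_H(\nu^{1/\alpha},\hat f)=\mu_H(f)+\lambda^{-1}\big(b(H,\hat f)+o(1)\big).
\]
The function $G$ is locally H\"older of order $\alpha/2$, and $|G(h)|\le C_f(1\wedge|h|^{2\alpha})$. Multiply it by a Lipschitz cutoff in $|h|$, equal to $1$ on $[\varepsilon,1/\varepsilon]$ and compactly supported in $(0,\infty)$. This changes $\I G(H)$ by $\mathcal O(\varepsilon^\alpha)$, and also $\nu\E G(y)$ by $\mathcal O(\varepsilon^\alpha)$, by the tail bound of Lemma \ref{lem:act}. The second part of that lemma applies to the product. Letting $\varepsilon\to0$ gives $n\E G(y)=\lambda^{-1}(\I G(H)+o(1))$. Taking the $n$-th power of $\E e^{i\hat f(y)}=1+i\E\hat f(T_1y)+\E G(y)$, and including the bias, we obtain
\begin{equation}\label{Psin}
\Psi^n(H,f)=ib(H,\hat f)+i\sigma_b^\alpha\hat f(\mathbf 1)+\I G(H)+o(1).
\end{equation}
This proves boundedness.

Now let $\iota(H)\to0$ and $\mu_H\to\mu$. If $F$ is continuous, even and homogeneous, then $F(h)-\zeta_h(F)$ vanishes wherever $V$ does. By compactness of the sphere, it is bounded by $\varepsilon|h|^\alpha+C_{\varepsilon,F}V(h)$ for every $\varepsilon>0$. Hence $F(H)\to\mu(F)$.

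Taking $F=|\langle v,\cdot\rangle|^\alpha$ and using $\max_j|h_j|\to0$, we get $\prod_j\E e^{iw\langle v,h_j\rangle}\to e^{-\mu(F)}$, that is, $g_H\overset{d}{\to}g_\mu$. Therefore $\Phi_H(R,\hat f)+\sigma_b^\alpha\hat f(\mathbf 1)\to B_R(\mu)(f)$ for each $R$. By the uniform estimates \eqref{second} and \eqref{Brate}, the first two terms of \eqref{Psin} converge to $iB(\mu,f)$. Finally take $F=\I G$. Since $G$ is even, $\I G(s)=\int G(rs)\Lambda(dr)$ for $s\in\Sp$, which is the inner integral in the definition of $\Psi$.
\end{proof}

\begin{theorem}[Deep Stable NN, $k$ inputs]\label{thm:main}
Evaluate the NN \eqref{NN} at $k$ inputs, and let $\mu_0=\mu_{H_0}$. As $n\to\infty$:
\begin{itemize}
\item[i)] $(\mu^n_{\lfloor t\lambda\rfloor})_{t\geq0}$ converges in law, in the Skorokhod topology, to the spectral process $(\mu_t)_{t\geq0}$ started at $\mu_0$. In particular this process exists.
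\item[ii)] Let $L=L_n\geq1$ satisfy $L/\log n\to t\in[0,\infty)$, and $L\to\infty$ if $0<a<1$. Then
\[
\big(\mu^n_L,(g_j^{(L+1)})_{j\geq1}\big)\overset{d}{\longrightarrow}\big(\mu_t,(Z_{t,j})_{j\geq1}\big),
\]
where, given $\mu_t$, the $Z_{t,j}$ are iid with law $\mathrm{St}(\mu_t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $X_l=e^{i\mu_l^n(f)}$. By the definition of $\Psi^n$,
\begin{equation}\label{mart}
X_{l\wedge l_M}-\lambda^{-1}\sum_{j<l\wedge l_M}X_j\Psi^n(H_j,f)
\end{equation}
is a martingale. For bounded stopping times $l'\le l''\le l'+u\lambda+1$, Lemma \ref{lem:step} and optional stopping give
\[
\big|\E[X_{l''\wedge l_M}/X_{l'\wedge l_M}]-1\big|\le C_{M,f}(u+\lambda^{-1}).
\]
This holds for all multiples of $f$. Together with Lemma \ref{lem:apriori} i), it shows that $\mu^n_{l''}(f)-\mu^n_{l'}(f)\to0$ in probability when $n\to\infty$, $u\to0$ and $l'/\lambda$ stays bounded. Lemma \ref{lem:apriori} i) also gives compact containment. Countably many $f$ generate the topology of $\M$, so the processes in i) are tight by Theorem \ref{thm:quoted} iii).

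The set $\{|\mu|\le2M\}$ is compact and $\Psi(\cdot,f)$ is continuous. So Lemma \ref{lem:step} implies that $\Psi^n(H,f)-\Psi(\mu_H,f)\to0$ as $n\to\infty$ and $\iota(H)\to0$, uniformly in $m_H\le M$. By Lemma \ref{lem:apriori} ii),
\begin{equation}\label{generror}
\lambda^{-1}\sum_{l\le t\lambda}\E\big[|\Psi^n(H_l,f)-\Psi(\mu_l^n,f)|;\,l<l_M\big]\longrightarrow0 .
\end{equation}
Consider a limit point and the bounded path functional
\[
e^{i\mu_{t\wedge t_M}(f)}-\int_0^{t\wedge t_M}e^{i\mu_u(f)}\Psi(\mu_u,f)du .
\]
For $M$ and $t$ outside countable sets, it is almost surely continuous under the limit law. For the NN we have $\lambda t_M\le l_M$, because $m_H\le|\mu_H|$. Thus, by \eqref{mart} and \eqref{generror}, the functional evaluated along the NN differs from a martingale by a term that vanishes in $L^1$. Testing against bounded continuous functions of the past shows that it is a martingale in the limit. So every limit point is a spectral process started at $\mu_0$, and i) follows from Theorem \ref{thm:unique}.

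The limit has no fixed times of discontinuity, so $\mu^n_L\overset{d}{\to}\mu_t$. By Lemma \ref{lem:apriori}, $\iota(H_L)\to0$ in probability; recall that $\rho=0$ if $a\in\{0,1\}$. By Lemma \ref{lem:step} and compactness, the conditional characteristic function of $g_{H_L}$ at $v$ differs from $\exp(-\mu_L^n(|\langle v,\cdot\rangle|^\alpha))$ by a term that vanishes in probability. The outputs are conditionally iid, which gives ii).
\end{proof}

\subsection{Deep Stable NNs: convergence as functions of $x\in\R^d$}\label{sec:functional}

\begin{theorem}[Deep Stable NN, all inputs]\label{thm:functional}
Let $L$ be as in Theorem \ref{thm:main} ii). The outputs $(g_j^{(L+1)})_{j\geq1}$ converge jointly in law in $C(\R^d)$, with the topology of locally uniform convergence, to locally H\"older continuous random functions $(Z_{t,j})_{j\geq1}$. Their finite-dimensional distributions are those of Theorem \ref{thm:main}.
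\end{theorem}

\begin{proof}
It suffices to prove tightness of one output $g=g_1^{(L+1)}$ in a H\"older norm, on a cube $Q$ with integer vertices. We first obtain a modulus of continuity in $L^p(Q)$ whose exponent does not depend on $p$. Define $l_M$ through the norm of $L^p(Q+[-1,1]^d)$.

Fix $y\in\R^d$ with $|y|\le1$. Regard a unit $h$ as the element $(h_0,h_1)=(h,h(\cdot+y))$ of $\X=L^p(Q\times\{0,1\})$. Then $m_{H_l}\le2M$ in $\X$ for $l<l_M$. Let
\[
F(h)=\|h_0^+-h_1^+\|^\alpha_{L^p(Q)}+\|h_0^--h_1^-\|^\alpha_{L^p(Q)},\qquad\Delta_l=\E[F(H_l);l<l_M].
\]
We have $\bar F=F$, and $F(h)$ is within a factor $2$ of $\|h_0-h_1\|^\alpha_{L^p(Q)}$. Moreover $\Delta_0\le C|y|^\alpha$ and $\Delta_l\le C_M$.

Since $\tau$ is Lipschitz, Lemma \ref{lem:tail} iii), applied to the differences $h_0-h_1$, gives
\[
\Phi_H(R,F)\le CR^{-\alpha}+F(H)(C+K\log R),\qquad R\geq1.
\]
Let $R'=(2M\nu)^{1/\alpha}$. If $m_H\le2M$, then
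\[
\Phi_H(R',F)\le\Phi_H(R,F)+F(H)\log(2M\nu)+C_MR^{-\delta}.
\]
This follows from Theorem \ref{thm:second} if $R\le R'$, and from monotonicity in $R$ otherwise. On $\{l+1<l_M\}$ the truncation at $R'$ has no effect, and $F(\mathbf 1)=0$. So \eqref{mean} yields, for every $R\geq1$,
\[
\Delta_{l+1}\le\Big(1+\frac{C_M+K\log R}\lambda\Big)\Delta_l+\frac{C_MR^{-\delta}}\lambda .
\]
Fix these values of $K$ and $\delta$, which do not depend on $p$ or $M$. For $0\le l'\le\lambda\delta/(2K)$ we obtain $\Delta_{l+l'}\le C_MR^{\delta/2}(\Delta_l+R^{-\delta})$. Optimizing over $R$ gives $\Delta_{l+l'}\le C_M\Delta_l^{1/2}$. For large $n$, at most $\lceil4K(t+1)/\delta\rceil$ such blocks reach layer $L$. Hence
\[
\Delta_L\le C_{M,t}|y|^{\alpha\theta},\qquad\theta=2^{-\lceil4K(t+1)/\delta\rceil}.
\]

Now choose $p=4d/\theta$, and let $e_1,\dots,e_d$ be the coordinate vectors. By Lemma \ref{lem:tail} i) and a union bound, outside an event of probability $\P(l_M\le L)+C_{M,t}A^{-\alpha}$ we have
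\[
\|g(\cdot+2^{-i}e_j)-g\|_{L^p(Q)}\le A2^{-i\theta/2}\qquad\text{for all }i\geq0,\ j\le d.
\]
On this event, H\"older's inequality shows that the averages of $g$ over two dyadic subcubes of $Q$ of side $2^{-i}$ with a common face differ by at most $A2^{-i\theta/4}$. The average over a dyadic cube is the mean of the averages over its $2^d$ children. Since $g$ is continuous, summing over scales gives $|g(x)-g(x')|\le C_tA|x-x'|^{\theta/4}$ on $Q$. By Lemma \ref{lem:apriori} i), the exceptional probability is made small by choosing first $M$ and then $A$.
\end{proof}

\subsection{The limit at positive depth: support and dependence}

\begin{theorem}[Non-degeneracy]\label{thm:support}
Assume $\sigma_0>0$.
\begin{itemize}
\item[i)] If $\tau$ is not affine and the $k$ inputs are distinct, then almost surely $\operatorname{supp}\mu_t=\Sp$ for all $t>0$. Consequently, for $t>0$, the values of $Z_{t,1}$ at these inputs have a joint density and full support in $\R^k$.
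\item[ii)] For all $t>0$ and $x\in\R^d$, the RV $Z_{t,1}(x)$ is not Stable, and $Z_{t,1}(x)$ and $Z_{t,2}(x)$ are dependent.
\end{itemize}
\end{theorem}

\begin{proof}
For i), let $f\geq0$ and $Y_t=\mu_t(f)$. By \eqref{SDE}, for smooth $\varphi$ of at most logarithmic growth, $\varphi(Y_t)$ is a local martingale plus the time integral of the drift
\begin{equation}\label{ito}
\varphi'(Y)B(\mu,f)+\iint\big[\varphi(Y+zf(s))-\varphi(Y)-(z\wedge1)f(s)\varphi'(Y)\big]\frac{dz}{z^2}\mu(ds).
\end{equation}
We have $\int_0^\infty[q(z\wedge1)-\log(1+qz)]z^{-2}dz=q\log q$ for $q\geq0$. So, while $Y>0$, the drift of $-\log Y$ is
\begin{equation}\label{logdrift}
-\frac{B(\mu,f)}Y+\int\frac fY\log\frac fY\,d\mu .
\end{equation}
The integral is at most $\log(\|f\|_\infty/Y)$. Since $B_R(\mu)(f)\geq0$, the estimate \eqref{Brate} with $R=1\vee Y^{-1/\delta}$ bounds the first term by $C_{M,f}(1+\log^+(1/Y))$ before $t_M$. The drift of $\log(1+Y)$ is bounded before $t_M$. Therefore $W=1+\log(1+1/Y)$ has drift at most $C_{M,f}W$.

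Start at a rational time at which $Y>0$, and stop at $t_M$ or when $Y$, which has no negative jumps, falls to $\varepsilon$. Then $e^{-C_{M,f}t}W_t$ is a non-negative supermartingale. Letting $\varepsilon\to0$ and $M\to\infty$ shows that $Y$ never returns to $0$. By right-continuity, almost surely, $Y_t=0$ implies $Y_u=0$ for all $u\le t$.

Up to the first time at which $Y$ is positive, the two jump integrals in \eqref{SDE} vanish, because $f=0$ almost everywhere for the compensator of $J$. So $Y_t=0$ implies $B(\mu_u,f)=0$ for all $u<t$, again using right-continuity. When $\mu_u(f)=0$, monotone convergence in \eqref{drift} gives $B(\mu_u,f)\geq c^{-1}\int\hat f(\tau(v))\,\mathrm{St}(\mu_u)(dv)$. By Theorem \ref{thm:quoted} v), the support of $\mathrm{St}(\mu_u)$ is the linear span $\mathcal V_u$ of $\operatorname{supp}\mu_u$. Thus $\hat f\circ\tau$ vanishes on $\mathcal V_u$.

Apply this to countably many $f$ such that the sets $\{f>0\}$ form a base of $\Sp$. Almost surely,
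\begin{equation}\label{spread}
\operatorname{supp}\zeta_{\tau(v)}\subset\operatorname{supp}\mu_t\qquad\text{for all }0\le u<t\text{ and }v\in\mathcal V_u .
\end{equation}
In particular $\tau(\mathcal V_u)\subset\mathcal V_t$. The space $\mathcal V_0$ contains the restrictions to the inputs of all affine functions. A Lipschitz function that is not affine is not a polynomial, so $\tau(\mathcal V_0)$ spans $\R^k$ by Theorem \ref{thm:quoted} vi). Hence $\mathcal V_u=\R^k$ for all $u>0$. The range of $\tau$ contains a half-line $(A,\infty)$, and it is $\R$ if $a=1$. So \eqref{spread} with $u=t/2$ gives $\operatorname{supp}\mu_t=\Sp$. The law $\mathrm{St}(\mu_t)$ then has full support and an integrable characteristic function, and i) follows by mixing.

For ii), take the single input $x$, so that $\Sp$ is one point. Then $Z_{t,j}(x)$, $j\geq1$, are distributed as $Y_t^{1/\alpha}S_j$, where $Y_t=|\mu_t|$, $Y_0>0$, and the $S_j$ are iid $S_\alpha(1)$ and independent of $Y_t$. By \eqref{ito} and \eqref{Bsize}, the drift of $1/(1+Y)$ is
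\[
\frac{Y-Y\log(1+Y)-B(\mu,1)}{(1+Y)^2}\le\frac C{1+Y}.
\]
So $e^{-Ct}/(1+Y_t)$ is a supermartingale. For every $A$, a jump larger than $A$ occurs before $t$ with positive probability, because the compensator of such jumps is positive. Given this event, $1/(1+Y_t)$ has mean at most $e^{Ct}/A$. Thus $Y_t$ is not constant, and
\[
\operatorname{Cov}(\cos Z_{t,1}(x),\cos Z_{t,2}(x))=\operatorname{Var}(e^{-Y_t})>0 .
\]
By Lemma \ref{lem:apriori} i) and Fatou's lemma, $\E Y_t^q<\infty$ for $q<1$. Hence $Z_{t,1}(x)$ has a finite absolute moment of order $r>0$ exactly when $r<\alpha$. If it were Stable, it would be symmetric of index $\alpha$. Its characteristic function is $\E e^{-|v|^\alpha Y_t}$, so $Y_t$ would have the Laplace transform of a constant, a contradiction.
\end{proof}

\subsection{Some examples}

First take $t=0$. If $a<1$, the atoms of $\mu_0$ lie in the directions of $x_i^+$, $x_i^-$ and $\mathbf 1$, and $Z_{0,1}$ is the additive model \eqref{additive}. Thus ReLU, GELU and softplus NNs of any depth $o(\log n)$ have the same limit as the shallow ReLU NN. For $L=1$, our constant $c=C_\alpha/2$ agrees with Favaro et al.\ (2024). The constant in Bordino et al.\ (2023) has an extra factor $\alpha$, which disappears when the logarithm in their tail estimate is evaluated at the normalizing sequence instead of at $n$.

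The $\log\log n$ term contained in $\lambda$ cannot be dropped when $t>0$. For the ReLU with $\sigma_b=0$, replacing $\nu$ by $cn\log n$ multiplies the output by $(\lambda/\log n)^{L/\alpha}=(\log n)^{t/\alpha+o(1)}$.

Next, consider the normalized measure $\tilde\mu_t=\mu_t/|\mu_t|$ for any $\tau$, with $\mu_0\neq0$. The change of variable $q=z/(|\mu|+z)$ shows that it jumps from $\tilde\mu$ to $(1-q)\tilde\mu+q\delta_s$ at rate $q^{-2}dq\,\tilde\mu(ds)$, $0<q<1$. This is the resampling mechanism of the Bolthausen--Sznitman coalescent. In the NN, such a jump occurs when one hidden unit carries a fraction $q$ of its layer, and so passes its feature to all units of the next layer.

Finally, consider the ReLU with $\sigma_b=0$, $\sigma_0>0$ and one input. Let $Y_t=|\mu_t|$, which stays positive by the proof of Theorem \ref{thm:support}. For $S\sim S_\alpha(1)$, put
\[
b_\alpha=\lim_{v\to\infty}\big\{C_\alpha^{-1}\E[|S|^\alpha\wedge v]-\log v\big\};
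\]
for instance $b_1=1$. By scaling, $B(\mu,1)=Y(b_\alpha-\log Y)$. By \eqref{logdrift}, the drift of $\log Y$ is the constant $b_\alpha$. The relative jumps $q=z/Y$ occur at rate $q^{-2}dq$. Hence $\log(Y_t/Y_0)$ is the L\'evy process with mean $b_\alpha t$, no Gaussian part, and L\'evy measure $e^y(e^y-1)^{-2}dy$ on $(0,\infty)$. This allows us to show that the depth scale is sharp. Since the ReLU is positively homogeneous, the constants $c_n$ below account for any choice of the scale of the hidden weights.

\begin{corollary}[Logarithmic depth is necessary and sufficient]\label{cor:iff}
Consider the ReLU NN with $S_\alpha(1)$ weights, $\sigma_0>0$, $\sigma_b=0$ and depth $L=L_n\geq1$, at $k>2d+1$ distinct inputs. There are constants $c_n>0$ such that $c_ng_1^{(L+1)}$ is tight in $\R^k$ and all its limit points have a density if and only if
\[
0<\liminf_n\frac L{\log n}\le\limsup_n\frac L{\log n}<\infty .
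\]
\end{corollary}

\begin{proof}
Sufficiency follows with $c_n=1$ from Theorems \ref{thm:main} and \ref{thm:support}, applied along subsequences.

Suppose that $L/\log n\to0$ along a subsequence. Then $g_1^{(L+1)}$ converges to a vector that is almost surely non-zero and lies in a fixed subspace of dimension at most $2d+1$. Tightness forces $c_n$ to be bounded, so the limit points lie in that subspace.

Suppose that $L/\log n\to\infty$ along a subsequence. Keep one input $x$ and fix $t$. By stability and homogeneity, $|g_1^{(L+1)}(x)|^\alpha$ is distributed as $|\mu^n_{\lfloor t\lambda\rfloor}|$ times an independent non-negative factor. By Theorem \ref{thm:main}, for every $A>1$,
\[
\limsup_n\P\big(|c_ng_1^{(L+1)}(x)|^\alpha\in[1/A,A]\big)\le\sup_{y\in\R}\P(|\log Y_t-y|\le\log A).
\]
The right-hand side is a concentration function of a non-deterministic L\'evy process, so it tends to $0$ as $t\to\infty$. Every limit point of $c_ng_1^{(L+1)}(x)$ along the subsequence is therefore equal to $0$.
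\end{proof}

\section{Discussion}\label{sec:disc}

The logarithm that Bordino et al.\ (2023) found in the scaling of Stable NNs is also their depth scale. To leading order a layer reproduces the spectral measure of the previous one. New features and fluctuations both enter at order $1/\log n$ per layer, and together they produce the spectral process. The ratio that measures the distance from the infinitely wide limit is thus $L/\log n$, in place of the Gaussian $L/n$. It is already about one for seven layers of width one thousand.

For Bayesian inference, Theorems \ref{thm:main} and \ref{thm:functional} imply the convergence of posterior distributions under any bounded, continuous and positive likelihood. Since $\mu_t$ is random and common to all outputs, observing one output changes the law of the others. This is the sharing of hidden features that Neal (1996) was looking for, obtained here with independent weights.

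Several questions are not settled here. We have not given a rate of convergence, nor described the directions carried by $\mu_t$ as $t\to\infty$. Sub-linear and super-linear activation functions fall outside (A); the critical balance between the weights and the activation that we use is absent for them. Finally, our results concern the NN before training. The analysis of gradient descent at depth $t\log n$ would require the joint limit of the layers and of the back-propagated gradients.

\appendix
\section{Complementary statements}

\begin{theorem}[Results quoted in the proofs]\label{thm:quoted}\
\begin{itemize}
\item[i)] \emph{(Jacod and Shiryaev, 2003, II.2.42 and II.2.34.)} Let $X$ be a c\`adl\`ag adapted process in $\R^j$. Let $b_u$ and $\Pi_u(dx)$ be predictable, with $\int_0^t(|b_u|+\int(|x|^2\wedge1)\Pi_u(dx))du<\infty$ for all $t$, and put
\[
\psi_u(v)=i\langle v,b_u\rangle+\int\big(e^{i\langle v,x\rangle}-1-i\langle v,x\rangle1_{\{|x|\le1\}}\big)\Pi_u(dx).
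\]
Suppose that $e^{i\langle v,X_t\rangle}-\int_0^te^{i\langle v,X_u\rangle}\psi_u(v)du$ is a local martingale for every $v$. Then $X$ is a semimartingale whose jump measure has compensator $du\,\Pi_u(dx)$. Moreover, $X_t-X_0$ is the sum of $\int_0^tb_udu$, the compensated jumps of size at most $1$, and the larger jumps.
\item[ii)] \emph{(Jacod and Shiryaev, 2003, II.4.8.)} Suppose that an adapted point measure, with at most one atom at each time, has compensator $du\,\Pi(dx)$ on $(s,t]$, where $\Pi$ is $\sigma$-finite and $\mathcal F_s$-measurable. Then, given $\mathcal F_s$, it is a Poisson measure on $(s,t]$ with this intensity.
\item[iii)] \emph{(Aldous' criterion; Kallenberg, 2002, Theorem 16.11.)} Let $X^n$ be c\`adl\`ag processes in a complete separable metric space, with $(X^n_t)_n$ tight for each $t$. Suppose that the distance between $X^n_{s_n}$ and $X^n_{s_n+u_n}$ tends to $0$ in probability, for all uniformly bounded stopping times $s_n$ and all constants $u_n\downarrow0$. Then $(X^n)$ is tight in the Skorokhod topology.
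\item[iv)] \emph{(Brown and Purves, 1973, Corollary 1.)} Let $A$ be a Borel subset of a product of two Polish spaces, with non-empty compact sections $A_x$, and let $\varphi$ be continuous on $A$. Then a minimizer of $\varphi(x,\cdot)$ over $A_x$ can be chosen as a Borel function of $x$.
\item[v)] \emph{(Rajput, 1977.)} The support of a symmetric Stable law on $\R^k$ is a linear subspace. It is therefore the linear span of the support of the spectral measure.
\item[vi)] \emph{(Leshno et al., 1993.)} If $\tau$ is continuous and not a polynomial, the functions $x\mapsto\tau(\langle v,x\rangle+b)$, with $v\in\R^d$ and $b\in\R$, span a dense subspace of $C(\R^d)$.
\end{itemize}
\end{theorem}

\end{document}
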